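# Data-Driven Moment Ambiguity for Arbitrary Distributions: Barrier Parameters and Sample Size

Claude

*Autonomous unpublished manuscript*

Distributionally robust models replace an unknown distribution by constraints on its moments, which are usually estimated from data. We determine how much data this takes when nothing is assumed about support or tails. Consider a convex cone of nonnegative moment functions. Let $\rho$ be the squared Hellinger distance from the true distribution to the measures of mass at most one whose moments do not exceed those of $M$ i.i.d. samples. If the family is parameterized by a cone with a logarithmically homogeneous self-concordant barrier of parameter $\nu$, we prove that $\mathbb E e^{\theta M\rho}\le 2(1-\theta)^{-\nu}$ for every distribution, every $M$ and every $\theta\in[0,1)$. Apart from the factor 2, this is best possible for products of polyhedral, second-order and semidefinite cones. For an arbitrary separable family, we show that a distribution-free rate $1/M$ holds if and only if a Gaussian width parameter is finite, and that this parameter gives the best constant up to a cubed logarithm. For bounded nonnegative costs, the barrier bound yields explicit out-of-sample guarantees for all decisions at once.

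*Subject classifications:* Programming: stochastic, conic. Statistics: nonparametric estimation.

## 1. Introduction

Delage and Ye (2010) established two properties of the ambiguity set that constrains the mean of a random vector $\xi\in\mathbb R^m$ and bounds its second moment matrix from above. The resulting robust program is tractable, and the set can be calibrated from samples. The two proofs are unrelated. The second needs a known bounded support and at least of order $m^2$ samples. The tractability theory has since been extended to general conic moment constraints (Wiesemann et al. 2014). This paper gives a statistical theory of the same generality. It shows that the parameter governing the iteration count of interior point methods also bounds the required sample size.

Write $Qf$ for $\int f\,dQ$, and let $\hat P$ be the empirical distribution. A moment model specifies a convex cone $\mathcal G$ of functions and admits the distributions $Q$ with $Qg\le\hat Pg$ for all $g\in\mathcal G$. It is solved through its dual, which searches $\mathbb R+\mathcal G$ for a majorant of the cost $h(\mathbf x,\cdot)$. If the cost is nonnegative, only the nonnegative members of $\mathbb R+\mathcal G$ can be majorants. Calling their cone $\mathcal F$, the program is

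$$
\text{(DRSP)}\qquad \underset{\mathbf x\in\mathcal X}{\text{minimize}}\quad \hat J(\mathbf x)=\inf\{\hat Pf:\ f\in\mathcal F,\ f\ge h(\mathbf x,\cdot)\}.
$$

We take $\mathcal F$ as the description of the model and make two standing assumptions.

**ASSUMPTION 1.** *The samples $\xi_1,\dots,\xi_M$ are drawn independently from a distribution $P$ on a measurable space $\Xi$.*

**ASSUMPTION 2.** *The family $\mathcal F$ is a convex cone of measurable functions $\Xi\to[0,\infty)$ containing $0$. It is separable: each member is a pointwise limit of a sequence from a fixed countable subfamily.*

Separability serves only to ensure measurability. The true moments $Pf$ may be infinite, so no inflation of the sample moments need cover $P$. We ask instead how much $P$ must be down-weighted to satisfy the sample constraints:

$$
\rho=\min\big\{P(1-\sqrt w)^2:\ 0\le w\le1,\ \ P(wf)\le\hat Pf\ \ \forall f\in\mathcal F\big\}. \tag{1}
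$$

This is the least value of the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ over measures $Q$ of mass at most one that satisfy the constraints. Indeed, replacing $Q$ by $\min(P,Q)$ preserves the constraints and does not increase the distance.

Our main result, Theorem 1 in Section 3, applies whenever $\mathcal F$ is the linear image of a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. It gives, with probability at least $1-\delta$,

$$
\rho\ \le\ r(\nu,\delta,M):=\frac{\nu+\sqrt{2\nu\ln(2/\delta)}+\ln(2/\delta)}{M}. \tag{2}
$$

Thus, in a conic description of $\mathcal F$, each linear inequality contributes 1, each second-order cone 2, and each $n\times n$ matrix inequality $n$. The number of moments does not enter. The theorem also covers some infinite families, such as the absolute deviations in all directions of $\mathbb R^m$, for which $\nu=m+1$.

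Section 4 shows that the leading coefficients of $\nu$ and $\ln(1/\delta)$ cannot be improved. It then characterizes the families, with or without a barrier, that admit a distribution-free rate $1/M$. Section 5 turns (2) into guarantees for (DRSP).

## 2. Background

Finite-sample calibration of moment sets has generally relied on tail conditions. So (2011) replaced the bounded support of Delage and Ye by a moment growth condition. Bertsimas et al. (2018) built uncertainty sets from hypothesis tests. For the lower tail of a sample covariance matrix, $O(m)$ samples suffice under moment equivalence conditions (Srivastava and Vershynin 2013, Oliveira 2016). Stellato et al. (2017) need no tail condition, but bound the probability of a single empirical ellipsoid. Wasserstein balls cover a light-tailed $P$ at a radius of order $M^{-1/m}$ for $m>2$ (Mohajerin Esfahani and Kuhn 2018). Fang et al. (2026) obtain faster rates by tailoring the metric to the loss class.

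Gamma-type laws are known in related settings. Divergence statistics for finitely many moment equations have chi-squared limits under moment conditions (Kitamura et al. 2013, Duchi et al. 2021). Agrawal (2020) proved a finite-sample Gamma bound for the multinomial relative entropy. Campi and Garatti (2008) proved a sharp distribution-free Beta bound for the solution of a convex scenario program. The degrees of freedom in these results are linear dimensions. A barrier parameter can be much smaller, and can be finite for an infinite-dimensional cone.

Our proofs borrow several ideas. Following a spectral potential while samples are added goes back to Batson et al. (2012) and Srivastava and Vershynin (2013). Saunderson (2025) and Friedland (2026) use the barrier parameter to sparsify conic sums, where one may choose the terms and their weights. Reis and Rothvoss (2026) exploit separate convexity of potentials, including a truncated determinant, for sparsification. Comparing a sample with a random subsample is in the spirit of Clarkson and Shor (1989). Section 4.2 uses offset symmetrization (Liang et al. 2015) and the halving argument of Kane et al. (2017).

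## 3. Confidence Bounds from a Barrier

### 3.1. The Distance in Dual Form

Put $\psi(u)=u/(1+u)$. For $u\ge0$,

$$
\psi(u)=\min_{0\le w\le1}\{(1-\sqrt w)^2+uw\}, \tag{3}
$$

with the minimum at $w=(1+u)^{-2}$. Let $\mathcal W=\{w\in L^2(P):0\le w\le1\}$ and $H(w)=P(1-\sqrt w)^2$. The set $\mathcal W$ is convex and weakly compact. The function $H$ is convex and norm continuous, hence weakly lower semicontinuous.

**LEMMA 1.** *The minimum in (1) is attained, and $\rho=\sup_{f\in\mathcal F}\{P\psi(f)-\hat Pf\}$.*

*Proof:* Call the supremum $z$. By (3), every feasible $w$ has $H(w)\ge z$.

Conversely, fix $f_1,\dots,f_n\in\mathcal F$ and let $1_L$ be the indicator of $\{\sum_jf_j\le L\}$. Sion's minimax theorem and (3) give

$$
\min_{w\in\mathcal W}\sup_{\lambda\ge0}\Big\{H(w)+\sum_j\lambda_j\big(P(w1_Lf_j)-\hat Pf_j\big)\Big\}
=\sup_{\lambda\ge0}\Big\{P\psi\Big(1_L\sum_j\lambda_jf_j\Big)-\hat P\sum_j\lambda_jf_j\Big\}\le z .
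$$

So the set of $w$ with $H(w)\le z$ and $P(w1_Lf_j)\le\hat Pf_j$ for all $j$ is nonempty. It is weakly compact and decreases with $L$. By monotone convergence, the intersection over $L$ is the corresponding set without $1_L$, which is therefore nonempty and weakly compact. The finite intersection property now gives one $w$ for all of $\mathcal F$. □

### 3.2. The Gamma Bound

The proof uses only the following properties of a barrier.

**DEFINITION 1.** Let $K$ be a closed convex cone with nonempty interior in a separable Banach space $\mathcal B$. Let $\phi:\Xi\to K$ be measurable, and suppose that $\mathcal F\subseteq\{\langle y,\phi(\cdot)\rangle:y\in K^*\}$. A *potential of degree $\nu>0$* for $\mathcal F$ is a continuous function $W:\mathcal B\to[0,\infty)$ such that:

1. $W$ is positive exactly on $\operatorname{int}K$, and $W(tS)=t^\nu W(S)$ for $t>0$.
2. $\ln W$ is concave and Gateaux differentiable on $\operatorname{int}K$.
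3. For all $S$ and $\xi$, the function $t\mapsto W(S+t\phi(\xi))$ is convex where it is positive.

A potential is nondecreasing in the order of $K$. Indeed, for $S,S'\in\operatorname{int}K$ and $0<\lambda<1$, properties 1 and 2 give
$$\ln W(S+S')\ge(1-\lambda)\ln W(S)+\lambda\ln W(S').$$
Let $\lambda\to0$ and use continuity. It follows that $\nabla\ln W\in K^*$, and that the function in property 3 is convex on all of $\mathbb R$.

Suppose for now that $\phi$ is bounded. Put $A_w=P(w\phi)\in K$ and define

$$
V_t(S)=\sup_{w\in\mathcal W}\ e^{-tH(w)}\,W(S-tA_w),\qquad t\ge0 .
$$

As a supremum of such functions, $V_t$ is lower semicontinuous, nondecreasing, and convex along every direction $\phi(\xi)$. Also $e^{-t}W\le V_t\le W$. The supremum is attained, because $w\mapsto A_w$ is continuous from the weak topology of $\mathcal W$ to the norm topology. To see the latter, approximate $\phi$ in $L^1$ by simple functions.

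The next lemma compares the gain from a new sample with the loss from increasing $t$.

**LEMMA 2.** *Let $\phi$ be bounded, $t>0$ and $S\in\operatorname{int}K$. There is a measurable $u\ge0$ such that, with $G=P\psi(u)$,*

$$
V_t(S+\phi(\xi))\ge(1+u(\xi))V_t(S)\quad\forall\xi,\qquad
V_{t-a}(S)\le e^{aG}V_t(S)\quad\forall a\in[0,t].
$$

*Proof:* Let $w^*$ attain $V_t(S)$. Then $R=S-tA_{w^*}$ lies in $\operatorname{int}K$. Put $y=\nabla\ln W(R)$ and $u=\langle y,\phi\rangle$. Property 3 gives $W(R+\phi(\xi))\ge(1+u(\xi))W(R)$. Keeping $w^*$ fixed proves the first inequality.

Now move from $w^*$ toward any $w\in\mathcal W$. First-order optimality and convexity of $H$ show that $w^*$ minimizes $H(w)+P(wu)$. By (3),

$$
H(w)+P(wu)\ \ge\ H(w^*)+P(w^*u)=G .
$$

Hence, by concavity of $\ln W$,

$$
\begin{aligned}
\ln W(S-(t-a)A_w)-(t-a)H(w)
&\le\ln W(R)+tP(w^*u)-(t-a)\big(P(wu)+H(w)\big)\\
&\le\ln W(R)-tH(w^*)+aG .
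\end{aligned}
$$

Taking the supremum over $w$ proves the second inequality. □

**THEOREM 1.** *Under Assumptions 1 and 2, suppose that $\mathcal F$ has a potential of degree $\nu$. Then, for every $P$ and $M$,*

$$
\mathbb E\,e^{\theta M\rho}\le2(1-\theta)^{-\nu},\qquad0\le\theta<1. \tag{4}
$$

*In particular, (2) holds with probability at least $1-\delta$.*

*Proof:* Extend the sample to an infinite i.i.d. sequence whose terms arrive at the times of an independent unit-rate Poisson process $N_t$. Assume first that $\phi$ is bounded. Fix $I\in\operatorname{int}K$ and $\varepsilon>0$, and put

$$
S_t=\varepsilon I+\sum_{i\le N_t}\phi(\xi_i),\qquad\alpha=1-\theta .
$$

We bound the expectation of $V_{\alpha M}(S_{\alpha M})/V_M(S_M)$ from both sides.

*Forward in time.* Condition on the process up to time $t-a$, and apply Lemma 2 at $(t,S_{t-a})$. With probability $1-e^{-a}$ there is an arrival in $(t-a,t]$. The first arrival $\xi$ multiplies $V_t$ by at least $1+u(\xi)$, and later arrivals cannot decrease it. Since $P(1+u)^{-1}=1-G$ and $0\le G\le1$,

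$$
\mathbb E\left[\frac{V_{t-a}(S_{t-a})}{V_t(S_t)}\,\middle|\,\text{past}\right]
\le e^{aG}\big(1-(1-e^{-a})G\big)\le e^{G(a-1+e^{-a})}\le e^{a^2/2}.
$$

Multiply these ratios along a partition of $[\alpha M,M]$ and let its mesh tend to zero. This gives

$$
\mathbb E\,\frac{V_{\alpha M}(S_{\alpha M})}{V_M(S_M)}\le1. \tag{5}
$$

*Backward in time.* Condition instead on the unordered collection of samples that have arrived by time $M$. Each has arrived by time $\alpha M$ independently with probability $\alpha$. The function $V_{\alpha M}(S_{\alpha M})$ is convex in each of these Bernoulli indicators separately. Apply Jensen's inequality to one indicator at a time. The conditional expectation is at least

$$
V_{\alpha M}\Big(\varepsilon I+\alpha\sum_{i\le N_M}\phi(\xi_i)\Big)\ge V_{\alpha M}(\alpha S_M).
$$

Let $w^*$ attain $V_M(S_M)$. By homogeneity,

$$
V_{\alpha M}(\alpha S_M)\ge e^{-\alpha MH(w^*)}\alpha^\nu W(S_M-MA_{w^*})=\alpha^\nu e^{\theta MH(w^*)}V_M(S_M).
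$$

Since $S_M-MA_{w^*}\in K$, identity (3) gives

$$
MH(w^*)\ge Z_\varepsilon:=\sup_{y\in K^*}\{MP\psi(\langle y,\phi\rangle)-\langle y,S_M\rangle\}.
$$

The variable $Z_\varepsilon$ is a lower semicontinuous function of $S_M$, hence measurable. Combining these inequalities with (5) yields $\mathbb Ee^{\theta Z_\varepsilon}\le\alpha^{-\nu}$.

*Removing the restrictions.* For general $\phi$, apply this bound to $\phi\,1\{\|\phi\|\le L\}$ with $\varepsilon=1/L$. For each fixed $y$, the expression in the supremum converges as $L\to\infty$. Fatou's lemma gives

$$
\mathbb Ee^{\theta Z}\le(1-\theta)^{-\nu},\qquad Z=\sup_{f\in\mathcal F}\Big\{MP\psi(f)-\sum_{i\le N_M}f(\xi_i)\Big\}.
$$

On the event $\{N_M\le M\}$ we have $Z\ge M\rho$, by Lemma 1 and nonnegativity of $f$. This event is independent of $\rho$ and has probability at least $1/2$. This proves (4).

Finally, $-\nu\ln(1-\theta)-\nu\theta\le\nu\theta^2/(2(1-\theta))$. The sub-gamma Chernoff bound (Boucheron et al. 2013, §2.4) gives $\Pr(M\rho>\nu+\sqrt{2\nu\lambda}+\lambda)\le2e^{-\lambda}$, which is (2). □

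We now give two sources of potentials.

**PROPOSITION 1.** *Let $\mathcal C\subset\mathbb R^k$ be a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier. Let $\phi:\Xi\to\mathbb R^k$ be measurable, with $\langle y,\phi\rangle\ge0$ for all $y\in\mathcal C$. Then $\{\langle y,\phi\rangle:y\in\mathcal C\}$ has a potential of degree $\nu$.*

*Proof:* The map $\phi$ takes values in $K=\mathcal C^*$. We use two facts from Nesterov and Nemirovski (1994, §§2.3–2.4). First, the dual cone $K$ also has a self-concordant barrier $F$ with $F(tS)=F(S)-\nu\ln t$. Second, every direction $v\in K$ satisfies $D^2F(S)[v,v]\le(DF(S)[v])^2$. Put $W=e^{-F}$ on $\operatorname{int}K$ and $W=0$ elsewhere. Properties 1 and 2 are immediate, and the second fact is property 3. □

**PROPOSITION 2.** *For each $\xi$, let $\|\cdot\|_\xi$ be a seminorm on $\mathbb R^n$, with $\|v\|_\xi$ measurable in $\xi$ for each $v$. The convex cone generated by the functions $\xi\mapsto\|v\|_\xi$, $v\in\mathbb R^n$, has a potential of degree $n$.*

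*Proof:* Let $\mathcal B$ be the space of even continuous functions on the unit sphere, $K$ its nonnegative cone, and $\phi(\xi)=\|\cdot\|_\xi$. Define

$$
[S]=\{z\in\mathbb R^n:\ v^{\mathsf T}z\le S(v)\text{ for all unit }v\},\qquad W(S)=\operatorname{vol}[S].
$$

Property 1 is clear. Continuity on $\operatorname{int}K$ follows from monotonicity and homogeneity. Near a boundary point of $K$, the set $[S]$ is bounded and lies in a thin slab, so $W$ tends to zero.

Since $[S]+[S']\subseteq[S+S']$, the Brunn–Minkowski inequality makes $\ln W$ concave. For $S>0$, Aleksandrov's variational lemma says that $DW(S)[g]$ is the integral of $g$ against the surface area measure of $[S]$ (Schneider 2014, §7.5). This gives property 2.

The seminorm $\phi(\xi)$ is the support function of a compact convex set $C_\xi$. The derivative of $W(S+t\phi(\xi))$ is therefore $n$ times the mixed volume of $C_\xi$ with $n-1$ copies of $[S+t\phi(\xi)]$. Mixed volumes are monotone under inclusion, so the derivative is nondecreasing in $t$. This is property 3. □

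Degrees add under sums of families. One takes the product of the potentials, noting that a product of nonnegative, nondecreasing convex functions is convex.

### 3.3. Examples of Moment Families

**EXAMPLE 1. Mean, covariance bound and convex support.** For the set of Delage and Ye with $\gamma_1=0$ and $\gamma_2=1$, the family consists of the convex quadratics that are nonnegative on a convex set $\mathcal S\subseteq\mathbb R^m$. If $\mathcal S=\mathbb R^m$, it is parameterized by a semidefinite cone and $\nu=m+1$.

For general $\mathcal S$, separation writes each member as a globally nonnegative quadratic plus an affine function that is nonnegative on $\mathcal S$. Every proper cone of dimension $k$ has a logarithmically homogeneous barrier with parameter $k$ (Hildebrand 2014). Hence $\nu\le2m+2$ for every convex support.

**EXAMPLE 2. Finitely many arbitrary moments.** By the same theorem of Hildebrand, the nonnegative functions in the span of $1,g_1,\dots,g_k$ have a potential of degree at most $k+1$. The $g_j$ may be discontinuous and nonintegrable.

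**EXAMPLE 3. Higher moments.** Sums of squares of polynomials of degree at most $d$ on $\mathbb R^m$ have $\nu=\binom{m+d}{d}$, although they involve $\binom{m+2d}{2d}$ moments. Each localizing matrix for a support constraint adds its order to $\nu$.

**EXAMPLE 4. Kernel means.** Let $\varphi$ map $\Xi$ measurably into a separable Hilbert space. The functions $a\|\varphi\|+\langle v,\varphi\rangle$ with $\|v\|\le a$ have the potential $W(t,z)=t^2-\|z\|^2$ on the second-order cone. Thus $\nu=2$, even for an unbounded kernel.

**EXAMPLE 5. Absolute deviations in all directions.** Proposition 2 applies to the functions $|v^{\mathsf T}\xi+b|$, $(v,b)\in\mathbb R^{m+1}$. They generate an infinite-dimensional cone with $\nu=m+1$.

## 4. Which Moment Families Can Be Calibrated from Data

### 4.1. The Gamma Bound Is Attained

**DEFINITION 2.** The family $\mathcal F$ has *$\ell$ independent tails* if there are $f_1,\dots,f_\ell\in\mathcal F$ and sets $\Xi_1,\dots,\Xi_\ell\subseteq\Xi$ such that $f_j$ is unbounded on $\Xi_j$ and bounded on $\Xi_i$ for all $i<j$.

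**THEOREM 2.** *Suppose that $\mathcal F$ has $\ell$ independent tails. There are finitely supported distributions $P_M$ for which $M\rho\ge Y_M$, where $Y_M$ converges in law to the Gamma distribution with shape $\ell$ and scale one. Consequently,*

$$
\liminf_{M\to\infty}\ \sup_P\ \mathbb Ee^{\theta M\rho}\ge(1-\theta)^{-\ell},\qquad0\le\theta<1 .
$$

*This remains true if the sample moments in (1) are multiplied by any prescribed factors $\gamma_M\ge1$.*

*Proof:* Let $M\ge2$, $n=M^2$ and $A=\gamma_M\ell nM^2$. For $j=\ell,\ell-1,\dots,1$, choose points $z_{j,1},\dots,z_{j,n}\in\Xi_j$ as follows. The value $f_j(z_{j,1})$ must exceed $A$ times the supremum of $f_j$ over $\Xi_1\cup\dots\cup\Xi_{j-1}$ and all points already chosen (an empty supremum is zero). Thereafter, $f_j(z_{j,k+1})\ge Af_j(z_{j,k})$. These $\ell n$ points are distinct. Let $P_M$ be uniform on them.

Let $k_j$ be the largest index sampled from group $j$, with $k_j=0$ if there is none. For $k>k_j$, every feasible $w$ satisfies

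$$
\frac{w(z_{j,k})f_j(z_{j,k})}{\ell n}\le\gamma_M\hat Pf_j\le\frac{\gamma_Mf_j(z_{j,k})}{A},
$$

so $w(z_{j,k})\le M^{-2}$. Therefore $\rho\ge(1-1/M)^2\sum_jU_j$, where $U_j=(n-k_j)/(\ell n)$.

If $a_1,\dots,a_\ell\in[0,1/\ell]$ are multiples of $1/(\ell n)$, then
$$\Pr(U_j\ge a_j\ \forall j)=\Big(1-\sum_ja_j\Big)^M.$$
Hence the variables $MU_j$ converge jointly to independent unit exponentials. Fatou's lemma gives the displayed bound. □

Take $\Xi=K$, a proper cone, and $\mathcal F=K^*$. A chain of exposed faces $\{0\}=F_0\subsetneq\dots\subsetneq F_\ell=K$ gives $\ell$ independent tails: let $\Xi_j=F_j$ and let $f_j$ expose $F_{j-1}$. Polyhedral, second-order and semidefinite cones, and their products, have such chains with $\ell=\nu$. For all these cones, (4) is exact apart from the factor 2.

On $\mathbb R^m$, the coordinate axes give $\ell=m$ in Examples 1 and 5. Example 3 has $\ell=\binom{m+d-1}{d}$: take the lines through an interpolation set for forms of degree $d$, and the squares of the Lagrange forms.

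**REMARK 1.** On the support $\mathbb R^m_+$, prescribing the covariance exactly makes the moment problem NP-hard (Bertsimas and Popescu 2005). Delage and Ye recover tractability by keeping only an upper bound. The same change reduces the sample size. With exact covariance, $\mathcal F$ contains all products $\xi_i\xi_j$. The axes, followed by the rays through $e_i+e_j$, then give $m(m+1)/2$ independent tails. With the upper bound alone, $\nu\le2m+2$.

**REMARK 2.** The Hellinger penalty is also optimal, even for light tails. Let $P$ be standard Gaussian, let $\mathcal F$ be the positive semidefinite quadratic forms, so that $\nu=m$, and let $m/M\to c\in(0,1)$.

Fix $\lambda>(1-\sqrt c)^2$. By the theorem of Marchenko and Pastur (1967), the number $k$ of eigenvalues of $\hat P(\xi\xi^{\mathsf T})$ below $\lambda$ tends to infinity in probability. Let $\Pi$ project onto their eigenspace and put $f=\|\Pi\xi\|^2/k$. Then $\hat Pf\le\lambda$ and $P|f-1|\le\sqrt{2/k}$, so every feasible $w$ has $Pw\le\lambda+o(1)$.

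By Jensen's inequality, a nonincreasing convex penalty that could replace $(1-\sqrt w)^2$ in (2) must be at most $c$ at $w=(1-\sqrt c)^2$. Hence it is at most $(1-\sqrt w)^2$ throughout $(0,1)$.

### 4.2. Arbitrary Families

Some natural families admit no distribution-free guarantee. Replace the absolute deviations of Example 5 by the semideviations $(v^{\mathsf T}\xi+b)^+$, and let $P$ be uniform on a circle. For $M\ge2$, each arc between consecutive samples is the positivity set of a member that vanishes on the sample. Thus $\rho=1$ almost surely.

The dividing line is a uniform version of the statistical dimension of a cone (Amelunxen et al. 2014).

**DEFINITION 3.** With $g_i$ independent standard Gaussians, let

$$
\sigma(\mathcal F)=\sup_{n;\ z_1,\dots,z_n\in\Xi}\Big(\mathbb E\sup\Big\{\sum_ig_if(z_i):\ f\in\mathcal F,\ \sum_if(z_i)^2\le1\Big\}\Big)^2,
$$

where points may be repeated. Let $\tau(\mathcal F)=\sup_{P,M}M\,\mathbb E\rho$.

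The difficulty in bounding $\tau$ by $\sigma$ is that a few very large values of $f$ can dominate its Euclidean norm. The next lemma shows that there are few possibilities for where those values occur. Below, $C$ and $c$ denote positive absolute constants.

**LEMMA 3.** *Suppose that $s=\sigma(\mathcal F)+2$ is finite. Fix $z_1,\dots,z_M$, and write $f_i=f(z_i)$ and $D(f)=\sum_i\psi(f_i)^2$. Let $k\ge1$ and $\Lambda=\ln(sk)$. There is a collection $\mathcal T_k$ of index sets with*

$$
\ln|\mathcal T_k|\le C\big(s\Lambda^2+\sqrt{sk\Lambda^3}\big)
$$

*such that each $f\in\mathcal F$ with $D(f)\le k$ has some $T\in\mathcal T_k$ with $f_i>2$ on $T$ and $f_i\le8$ off $T$.*

*Proof:* Put $q=\lceil50s\rceil$ and $B=q^2$. Say that a set $J$ *covers* an index $i$ if $f_i\le B\max_{j\in J}f_j$ for all $f\in\mathcal F$, an empty maximum being zero. We claim:

(∗) In any set of indices, fewer than $q$ fail to be covered by the others.

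Otherwise there are $q$ indices and functions $f^{(i)}\in\mathcal F$ with $f^{(i)}_i=1$ and $f^{(i)}_j\le q^{-2}$ at the other $q-1$ indices. On these indices, $f=\sum_{i:g_i>0}f^{(i)}$ is coordinatewise within $1/q$ of the indicator of $\{g_i>0\}$. Its norm is at most $2\sqrt q$, and $\mathbb E\sum_ig_if_i\ge q/\sqrt{2\pi}-1$. Since $q\ge100$, this forces $\sigma\ge q/30$, a contradiction.

*Step 1: localization.* Let $U$ be the set of indices $i$ such that $f_i>2$ for some $f$ with $D(f)\le k$. For each $i\in U$, fix such an $f$ and join $i$ to the other $j\in U$ with $f_j>2/B$. There are at most $B^2k$ of them, because $\psi(2/B)\ge1/B$. By Turán's theorem, the resulting graph has an independent set of size at least $|U|/(2B^2k+1)$. No member of that set is covered by the others. By (∗), $|U|\le3q^5k$, so $\ln(1+|U|)\le C\Lambda$.

*Step 2: values above $2B$.* Every $A\subseteq U$ is covered by a subset of size at most $Cs\Lambda$. Indeed, suppose $|A|\ge2q$. By (∗), a random member of a random $2q$-subset of $A$ is covered by the others with probability at least $1/2$. Hence some $2q-1$ indices cover at least half of $A$. Repeat on the uncovered indices, and add the remainder once fewer than $2q$ are left.

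Given $f$ with $D(f)\le k$, let $J$ be such a subset for $A=\{i\in U:f_i\le2\}$. Let $T$ consist of the indices in $U$ that $J$ does not cover. Then $f_i>2$ on $T$ and $f_i\le2B$ off $T$. Since $J$ determines $T$, at most $\exp(Cs\Lambda^2)$ sets $T$ arise.

*Step 3: halving the range.* Consider the functions with $D(f)\le k$ that satisfy $f_i>2$ on a given $T$ and $f_i\le\beta$ off $T$, where $\beta>8$. Off $T$ we have $f_i\le2\beta\psi(f_i)$. The restrictions to the complement of $T$ thus have norm at most $2\beta\sqrt k$, and Gaussian width at most $2\beta\sqrt{sk}$.

Put $\eta=\sqrt{sk/\Lambda}$. By Sudakov's inequality, these restrictions lie in at most $\exp(Csk/\eta)$ balls of radius $\beta\sqrt\eta/8$. If $v$ is the center of a ball containing $f$, then $|f_i-v_i|>\beta/8$ for at most $\eta$ exceptional indices.

Enlarge $T$ by adding each nonexceptional $i\in U\setminus T$ with $v_i>3\beta/8$, and each exceptional $i\in U\setminus T$ with $f_i>\beta/2$. Then $f_i>2$ on the new set and $f_i\le\beta/2$ off it. The number of possible new sets is at most
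$$\exp(Csk/\eta+C\eta\Lambda)\le\exp\big(C\sqrt{sk\Lambda}\big).$$
Starting from $\beta=2B$, at most $C\Lambda$ rounds bring $\beta$ to 8 or less. □

**THEOREM 3.** *Let $\mathcal F$ satisfy Assumption 2, and write $\sigma=\sigma(\mathcal F)$. Then*

$$
\tfrac14(\sqrt\sigma-1)_+^2\ \le\ \tau(\mathcal F)\ \le\ C(\sigma+2)\ln^3(\sigma+2).
$$

*In particular, $\mathbb E\rho=O(1/M)$ uniformly over all distributions if and only if $\sigma<\infty$.*

*Proof:* For the lower bound, let $P$ be uniform on a list $z_1,\dots,z_n$. Take a finite subfamily $\mathcal F'\ni0$ whose members have $Pf^2\le1$, and put $Y_M=\max_{f\in\mathcal F'}\sqrt M(Pf-\hat Pf)$. Use $tf/\sqrt M$ in Lemma 1. Since $\psi(u)\ge u-u^2$,

$$
M\rho\ge\max_{t\ge0}(tY_M-t^2)=Y_M^2/4 .
$$

By the central limit theorem, $Y_M$ converges in law to

$$
\max_{f\in\mathcal F'}\Big\{n^{-1/2}\sum_ig_if(z_i)-g_0Pf\Big\},\qquad g_0=n^{-1/2}\sum_ig_i .
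$$

Dropping the term $g_0Pf$ changes the expectation by at most $\mathbb E|g_0|\le1$. Apply Fatou's lemma and Jensen's inequality, then take the supremum over $\mathcal F'$ and the list.

For the upper bound, put $\omega(u,1)=\psi(u)$ and $\omega(u,-1)=-u$. In Lemma 1, write $P\psi(f)$ as the expected average over a second sample, and move that expectation outside the supremum. Exchange the two samples termwise according to independent signs $\epsilon_i$. Splitting the supremum between the samples gives

$$
M\,\mathbb E\rho\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^M\omega(f(\xi_i),\epsilon_i). \tag{6}
$$

Fix the sample and use the notation of Lemma 3. Put $\chi=\psi+\psi^2/2$. Since $u\ge\psi(u)+\psi(u)^2$, we have

$$
\omega(u,\epsilon)\le\epsilon\chi(u)-\tfrac12\psi(u)^2\quad(u\ge0),\qquad
\omega(u,\epsilon)\le\tfrac32\epsilon-\tfrac12\psi(u)^2\quad(u>2).
$$

For $T\in\mathcal T_k$, let

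$$
R_{k,T}=\sup_f\Big\{\tfrac32\sum_{i\in T}\epsilon_i+\sum_{i\notin T}\epsilon_i\chi(f_i)\Big\},
$$

where $f$ ranges over the functions that Lemma 3 assigns to $T$; unused sets are discarded. For such an $f$, the sum in (6) is at most $R_{k,T}-D(f)/2$.

Off $T$, these functions have norm at most $9\sqrt k$. The function $\chi$ is 2-Lipschitz and vanishes at zero. Contraction and comparison with Gaussian averages (Ledoux and Talagrand 1991) therefore give $\mathbb ER_{k,T}\le C\sqrt{sk}$. The coefficient vectors defining $R_{k,T}$ have norm at most $3\sqrt k$. Concentration for convex Lipschitz functions of independent signs (Boucheron et al. 2013, Chapter 6) gives

$$
\Pr(R_{k,T}>\mathbb ER_{k,T}+t)\le e^{-ct^2/k}.
$$

Let $k_0$ be the least power of two above $C_1s\ln^3s$, with $C_1$ a large absolute constant. For $k\ge k_0$, we have $\mathbb ER_{k,T}\le k/8$, and $\ln|\mathcal T_k|$ is as small a multiple of $k$ as we wish. Integrating the tail bound gives

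$$
\sum_{T\in\mathcal T_k}\mathbb E(R_{k,T}-k/4)_+\le Ce^{-ck}.
$$

Every $f$ has either $D(f)\le k_0$ or $k/2<D(f)\le k$ for some power of two $k>k_0$. The supremum in (6) is therefore at most

$$
\frac{k_0}4+\sum_{k=k_0,2k_0,4k_0,\dots}\ \sum_{T\in\mathcal T_k}(R_{k,T}-k/4)_+ ,
$$

whose expectation is at most $k_0/4+C$. □

**REMARK 3.** Theorems 1 and 3 imply $\sigma=O(\nu+1)$ for a family with a potential of degree $\nu$. We do not know whether every family with finite $\sigma$ has a potential, or whether the logarithms in Theorem 3 are needed.

## 5. Application to Data-Driven Decisions

No nontrivial upper confidence bound on an expected cost is valid for all distributions of an unbounded cost (Bahadur and Savage 1956). A cap on the cost, or a second moment of the cost, is the only further condition that we need.

**THEOREM 4.** *Under the hypotheses of Theorem 1, let $r=r(\nu,\delta,M)$, and let $h(\mathbf x,\cdot)$ be nonnegative and measurable. With probability at least $1-\delta$, for all $\mathbf x\in\mathcal X$ and all $b>0$,*

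$$
P\min\{h(\mathbf x,\cdot),b\}\le\Big(\sqrt{\hat J(\mathbf x)}+\sqrt{br}\Big)^2, \tag{7}
$$

$$
Ph(\mathbf x,\cdot)\le\hat J(\mathbf x)+2\sqrt{r\,Ph(\mathbf x,\cdot)^2}. \tag{8}
$$

*Proof:* On the event $\rho\le r$, let $w$ attain (1), and write $h=h(\mathbf x,\cdot)$. Every majorant $f\in\mathcal F$ satisfies $P(wh)\le P(wf)\le\hat Pf$. Hence $P(wh)\le\hat J(\mathbf x)$. With $h_b=\min\{h,b\}$, the triangle inequality in $L^2(P)$ gives

$$
\sqrt{Ph_b}\le\sqrt{P(wh_b)}+\sqrt{P\big((1-\sqrt w)^2h_b\big)},
$$

which proves (7). For (8), use $1-w\le2(1-\sqrt w)$ and the Cauchy–Schwarz inequality. □

The program (DRSP) is solved without modification. The guarantee does not depend on the number of decision variables, or on convexity or continuity of the cost.

For instance, let $h$ indicate the violation of an arbitrary system of constraints. If $r\le\varepsilon/4$, then with probability $1-\delta$ every decision with $\hat J(\mathbf x)\le\varepsilon/4$ has true violation probability at most $\varepsilon$. At fixed confidence, sum-of-squares certificates of degree four need $O(m^2/\varepsilon)$ samples, although they use of order $m^4$ estimated moments.

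Under a moment equivalence condition, we also obtain coverage of $P$ itself, which is the form of guarantee that Delage and Ye sought.

**COROLLARY 1.** *Under the hypotheses of Theorem 1, suppose that $\mathcal F$ is generated by functions satisfying $Pf^2\le\kappa(Pf)^2<\infty$. Let $r=r(\nu,\delta,M)$ and assume $4\kappa r<1$. Then, with probability at least $1-\delta$,*

$$
Pf\le\frac{\hat Pf}{1-2\sqrt{\kappa r}}\qquad\forall f\in\mathcal F .
$$

*Proof:* Apply (8) with the generators as costs. Each satisfies $Pf\le\hat Pf+2\sqrt{\kappa r}\,Pf$. Rearrange and take nonnegative combinations. □
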